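\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{zau}{Remark}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{pry}{Example}[section]

\newcommand{\E}{\mathsf E}
\newcommand{\md}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\overline{\mu}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Minimax-robust forecasting of sequences with periodically stationary
increments under the Hurst law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider forecasting of a sequence with periodically stationary increments
without drift when nothing is known about it except how the variance of an
increment grows with the step. Variances and errors are averaged over the
period, and the whole past is observed.
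Suppose that the increments are of first order and that the growth from each
step to the next lies between those of the fractional models of orders $\alpha$
and $\beta$, $0<\alpha\le\beta<3/2$. We solve the minimax problem for the error
relative to the naive forecast explicitly, at every horizon. The fractional
model whose order is nearest to one is least favourable, and its forecast is the
only minimax linear forecast.
With no restriction on the growth, we prove a sharp inequality for first-order
increments: if the Hurst exponent measured between two distant steps lies beyond
$H\ne1/2$, on the side away from $1/2$, then the relative error is smaller than
$\Gamma(2H)\sin(\pi H)/\Gamma(H+1/2)^2$ for a positive logarithmic proportion of
the horizons between them.
For multiple seasonal increments of any order we obtain a sharp bound of this
kind along a subsequence of horizons.
\end{abstract}

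\section{Introduction}

Forecasts of persistent time series in hydrology, economics and finance are
often computed from the fractionally integrated model
\begin{equation}\label{arfima}
(1-B)^d\zeta(t)=\eps(t)
\end{equation}
of Granger and Joyeux \cite{GJ} and Hosking \cite{Hosking}, where $B$ is the
backward shift and $\eps$ is a white noise, or from its seasonal versions
\begin{equation}\label{sarfima}
(1-B)^{d_0}(1-B^{s_1})^{d_1}\cdots(1-B^{s_r})^{d_r}\zeta(t)=\eps(t)
\end{equation}
(see Porter-Hudak \cite{PH}). Since the work of Hurst \cite{Hurst}, a standard
piece of evidence for such models has been the growth of the structural
function,
\begin{equation}\label{hurst}
D(\mu)=\E(\zeta(t)-\zeta(t-\mu))^2\approx C\mu^{2H},\qquad H=d-\tfrac12 .
\end{equation}
The fractional Brownian motion \cite{MVN} obeys this law exactly. Its optimal
forecast was found by Yaglom \cite{Yaglom}, Gripenberg and Norros \cite{GN}, and
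Nuzman and Poor \cite{NP}. At horizon $h$ the naive forecast, which repeats the
last observation, has the error $D(h)$, and the optimal one has the error
$c_HD(h)$, where
\begin{equation}\label{cH}
c_H=\frac{\Gamma(2H)\sin\pi H}{\Gamma(H+1/2)^2}.
\end{equation}

Fractional forecasts perform well on data; we refer to Hassler and Pohle
\cite{HP}, Gatheral, Jaisson and Rosenbaum \cite{GJR}, and Garcin \cite{Garcin}.
However, an approximate law \eqref{hurst} does not identify the model. Diebold
and Inoue \cite{DI} showed that regime switching can produce it, and Cont and
Das \cite{CD} showed that measurement errors can. This raises two questions.
How much predictability does the growth of $D$ guarantee by itself? Which
forecast secures it?

These are questions of minimax forecasting, which goes back to Grenander
\cite{Grenander} and was developed by Hosoya \cite{Hosoya}, Vastola and Poor
\cite{VP}, and Franke \cite{Franke}. Luz and Moklyachuk \cite{LM} introduced
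sequences with periodically stationary generalized multiple (GM) increments,
whose steps are allowed to vary, and posed the minimax problem for them (see
also \cite{LM2,LM3}). Their admissible sets restrict the spectral density and
the variance of the increment at one fixed step. The least favourable densities
are described by Lagrange equations, which depend on the functional to be
estimated.

In this article we use admissible sets which relate \emph{different} steps to
each other. For sequences without drift, with errors averaged over the period,
we answer both questions.

The first result concerns first-order increments for which every ratio
$D(\mu+1)/D(\mu)$ lies between its values for model \eqref{arfima} with
$d=\alpha$ and $d=\beta$, where $0<\alpha\le\beta<3/2$. This is a nonparametric
set. For the error relative to the naive forecast, the order
$d\in[\alpha,\beta]$ nearest to $1$ is least favourable at all horizons at once,
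and the fractional forecast from the whole past is exactly minimax
(Theorem \ref{thm_minimax}).

The second result needs no assumption on the shape of $D$. Let $\sigma^2(h)$ be
the least error at horizon $h$ and $D^*(h)=\max_{\mu\le h}D(\mu)$. For
first-order increments, $H\in(0,1)\setminus\{1/2\}$ and any steps $a<b$,
\begin{equation}\label{law}
\sgn\Bigl(H-\frac12\Bigr)\Bigl(\ln\frac{D^*(b)}{D^*(a)}-2H\ln\frac ba\Bigr)
\le C_H\Bigl(1+\sum_{h=a}^{b}\frac1h
\Bigl(c_H-\frac{\sigma^2(h)}{D(h)}\Bigr)_+\Bigr),
\end{equation}
and neither $2H$ nor $c_H$ can be improved (Theorem \ref{thm_law}). In this
sense the fractional Brownian motion is the least predictable process with its
Hurst exponent. The inequality is derived from an exact monotonicity formula.

The closest earlier argument that we know is the doubling of the step, used by
Ibragimov \cite{Ibragimov} for mixing sequences. It regresses an increment on
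the preceding one and leads to the larger constant $1-(2^{2H-1}-1)^2$ in place
of $c_H$. Averaging over horizons was used by Drucker \cite{Drucker} and by Qiao
and Valiant \cite{QV} to predict bounded sequences. When our monotonicity
formula is integrated over all horizons and applied to a moving average kernel,
it gives the sharp fractional Hardy inequality on the half-line, which is due to
Bogdan and Dyda \cite{BD}. Deducing a comparison from one change of sign is a
classical device \cite{Karlin}. The new observation is that the error of the
fractional forecast, expanded over the steps, changes sign exactly once, at the
horizon.

Section \ref{sec_def} contains definitions. In Section \ref{sec_comp} we expand
the error over the steps and prove a comparison theorem. Section \ref{sec_free}
is devoted to inequality \eqref{law} and to its asymptotic counterpart for GM
increments of any order. Examples are given in Section \ref{sec_ex}. In Section
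\ref{sec_minimax} we solve the minimax problem described above. There we also
treat model \eqref{sarfima}, with seasonal orders at most $1$ and horizons up to
the shortest seasonal lag, and finite records when $d\le1$. The lemmas are proved
in the Appendix.

\section{Sequences with periodically stationary increments of varying step}
\label{sec_def}

\subsection{Structural function and linear forecasts}

Throughout, $z=e^{-i\lambda}$ on the unit circle, $q(x)=|1-e^{ix}|^2$, and
$(x)_k=x(x+1)\cdots(x+k-1)$. Fix positive integers $s_0,\dots,s_r$ and
$n_0,\dots,n_r$. For a vector of positive integer steps
$\om=(\mu_0,\dots,\mu_r)$ put, following \cite{LM},
\[
\chi_{\om}(z)=\prod_{j=0}^r(1-z^{\mu_js_j})^{n_j},\qquad
\chi=\chi_{(1,\dots,1)} .
\]

\begin{ozn}
A real sequence $\zeta(t)$, $t\in\mathbb Z$, has periodically stationary GM
increments with period $T$ if $\eta=\chi(B)\zeta$ has finite second moments and
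$\E\eta(t+T)\eta(t'+T)=\E\eta(t)\eta(t')$ for all $t,t'$. The increments are of
first order if $\chi(z)=1-z$.
\end{ozn}

The averaged moments $T^{-1}\sum_{t=1}^T\E\eta(t+k)\eta(t)$ are the Fourier
coefficients of a finite positive measure $G$. We always assume that $G\ne0$ and
that there is \emph{no drift}, that is, $G$ has no atoms at the zeros of $\chi$.
A spectral density need not exist. We call $dF=|\chi|^{-2}dG$ the spectral
measure of $\zeta$, and
\[
D(\om)=\frac1T\sum_{t=1}^T\E|\chi_{\om}(B)\zeta(t)|^2=\int|\chi_{\om}|^2dF
\]
its structural function.

A forecast $\widehat\zeta(t)=\sum_{j\ge0}p_j\zeta(t-h-j)$ at horizon $h\ge1$ is
described by its error filter $e(z)=1-z^hp(z)$, where $p(z)=\sum_jp_jz^j$. Let
$\md E_h$ be the set of such filters with $\sum_j|p_j|<\infty$, and put
\[
\Delta(e;F)=\int|e|^2dF,\qquad \sigma^2(h)=\inf_{e\in\md E_h}\Delta(e;F).
\]
For a polynomial $e$ divisible by $\chi$, the number $\Delta(e;F)$ is the mean
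square error averaged over the period. The other filters are understood as mean
square limits, according to the following lemma.

\begin{lema}\label{lem_approx}
If $e\in\md E_h$ and $\Delta(e;F)<\infty$, then $e$ is a limit in $L_2(F)$ of
polynomials from $\md E_h$ which are divisible by $\chi$.
\end{lema}
\begin{proof}
See Appendix.
\end{proof}

Upper bounds for $\sigma^2(h)$ remain true, of course, if season-dependent or
nonlinear forecasts are admitted.

\subsection{Averaging and trending models}\label{sec_models}

We shall compare $\zeta$ with a nominal model $\kappa(B)\zeta_0=\eps$, where
$\E\eps^2(t)=1$. Write
\[
\kappa(z)=\sum_{k\ge0}\kappa_kz^k,\qquad \frac1{\kappa(z)}=\sum_{k\ge0}u_kz^k,
\qquad \psi=|\kappa|^2=\sum_{k\in\mathbb Z}\psi_kz^k .
\]
The model has the spectral measure $dF_0=d\lambda/(2\pi\psi)$. We assume that
its structural function $D_0(\mu)=\int q(\mu\lambda)\,dF_0$ is finite.

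\begin{ozn}
Let $g(z)=\sum_{j\ge1}g_jz^j$ have nonnegative coefficients. The model is called
\begin{itemize}
\item averaging, if $\kappa=1-g$, $g(1)=1$, and $\psi_k\le0$ for $k\ge1$;
\item trending, if $\kappa=(1-z)(1-g)$, $g(1)\le1$,
$\kappa_2\ge\kappa_3\ge\dots\ge0$, and $\psi_k\ge0$ for $k\ge2$.
\end{itemize}
\end{ozn}

In both cases $u_k\ge0$. The function $\kappa$ is outer, since its factors have
positive real parts in the disc. If $e\in\md E_h$ and $\Delta(e;F_0)<\infty$,
then $e/\kappa$ belongs to the Hardy space $H^2$ by Smirnov's theorem, and its
first coefficients are $u_0,\dots,u_{h-1}$. Hence the model has exactly one
optimal filter. This filter and its error are
\begin{equation}\label{eh}
e_h(z)=\kappa(z)\sum_{k<h}u_kz^k,\qquad \sigma_0^2(h)=\sum_{k<h}u_k^2 .
\end{equation}

For the fractional model \eqref{arfima} we have (see \cite{Hosking})
\[
\kappa_k=\frac{(-d)_k}{k!},\qquad u_k=\frac{(d)_k}{k!},\qquad
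\psi_k=\psi_0\frac{(-d)_k}{(1+d)_k},\qquad k\ge0 .
\]
So it is averaging for $0<d\le1$ and trending for $1\le d<3/2$. Denote its
spectral measure and structural function by $F_d$ and $D_d$. Its increments have
the correlations $(d-1)_k/(2-d)_k$, and two summations give
\begin{equation}\label{Dd}
D_d(\mu)=\frac{\Gamma(3-2d)}{\Gamma(2-d)^2}
\sum_{k=0}^{\mu-1}\frac{(d)_k}{(2-d)_k}.
\end{equation}
The quotient $(k+d)/(k+2-d)$ of consecutive terms increases with $d$. Therefore
\begin{equation}\label{mlr}
D_{d'}(\mu)/D_d(\mu)\ \text{ increases with }\mu\ \text{ if }d<d'.
\end{equation}
Differentiation of \eqref{eh} gives $e_h'(z)=-hu_hz^{h-1}(1-z)^{d-1}$, so the
fractional forecast is
\begin{equation}\label{forecast}
\widehat\zeta(t)=\frac{(d)_h}{(h-1)!}
\sum_{j=0}^\infty\frac{(1-d)_j}{j!\,(h+j)}\,\zeta(t-h-j).
\end{equation}

\section{Comparison method of forecasting}\label{sec_comp}

\subsection{Forecasting of a future value}

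In this section $\zeta$ has first-order increments. The filter \eqref{eh}
vanishes at $z=1$. Thus, if $-m_\mu$ denotes the $\mu$th Fourier coefficient of
$|e_h|^2$, we have
\begin{equation}\label{expansion}
|e_h(z)|^2=\sum_{\mu\ge1}m_\mu\,q(\mu\lambda),\qquad
\sum_{\mu\ge1}|m_\mu|<\infty .
\end{equation}

\begin{lema}\label{lem_sign}
For an averaging model, $m_\mu\le0$ if $\mu<h$, and $m_\mu\ge0$ if $\mu\ge h$.
For a trending model, $m_\mu\ge0$ if $\mu<h$, and $m_\mu\le0$ if $\mu>h$.
For the fractional model with $d\ne1$, $m_\mu\ne0$ for all $\mu\ne h$.
\end{lema}
\begin{proof}
See Appendix.
\end{proof}

All terms of \eqref{expansion} with $\mu>h$ have the same sign, so the series can
be integrated term by term with respect to $F$ and $F_0$:
\[
\Delta(e_h;F)=\sum_{\mu\ge1}m_\mu D(\mu),\qquad
\sigma_0^2(h)=\sum_{\mu\ge1}m_\mu D_0(\mu).
\]
Put $\phi=D/D_0$, and subtract the second equality, multiplied by $\phi(h)$, from
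the first:
\begin{equation}\label{identity}
\Delta(e_h;F)=\phi(h)\sigma_0^2(h)
+\sum_{\mu\ne h}m_\mu D_0(\mu)\bigl(\phi(\mu)-\phi(h)\bigr).
\end{equation}
When $\phi$ is monotone, Lemma \ref{lem_sign} determines the sign of every term.
We have proved the following theorem.

\begin{thm}\label{thm_comp}
Let the nominal model be averaging and $\phi=D/D_0$ be nonincreasing, or let the
model be trending and $\phi$ be nondecreasing. Then for every $h\ge1$
\begin{equation}\label{comp}
\Delta(e_h;F)=\frac{\sigma_0^2(h)}{D_0(h)}\,D(h)
-\sum_{\mu\ne h}|m_\mu|\,D_0(\mu)\,|\phi(\mu)-\phi(h)| .
\end{equation}
In particular, relative to the naive forecast, the nominal forecast performs at
least as well on $\zeta$ as it does on the nominal model.
\end{thm}

\subsection{Forecasting of a discounted functional}

Now let $0<\rho<1$, and estimate the functional
$A\zeta=(1-\rho)\sum_{k\ge0}\rho^k\zeta(k)$ from the observations at points
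$k<0$. The error filters are the functions
$(1-\rho)/(1-\rho\bar z)-zp(z)$. One of them is
\begin{equation}\label{ed}
e^{(d)}(z)=\frac{(1-\rho)^{1-d}(1-z)^d}{1-\rho\bar z},
\end{equation}
because $1/(1-\rho\bar z)=z/(z-\rho)$ and the numerator equals $1-\rho$ at
$z=\rho$. The quotient $e^{(d)}/(1-z)^d$ contains no positive powers of $z$, so
\eqref{ed} is the unique optimal filter for $F_d$. The filter $e^{(1)}$
corresponds to the naive estimate $\zeta(-1)$. Put
\[
c(d,\rho)=\frac{\Delta(e^{(d)};F_d)}{\Delta(e^{(1)};F_d)},\qquad
|e^{(d)}|^2-c(d,\rho)|e^{(1)}|^2=\sum_{\mu\ge1}\widetilde m_\mu\,q(\mu\lambda).
\]

\begin{lema}\label{lem_disc}
The sequence $\rho^{-\mu}\widetilde m_\mu$ is strictly increasing for $0<d<1$ and
strictly decreasing for $1<d<3/2$.
\end{lema}
\begin{proof}
See Appendix.
\end{proof}

By the choice of $c(d,\rho)$ we have $\sum_\mu\widetilde m_\mu D_d(\mu)=0$. So
$\widetilde m_\mu$ changes sign exactly once, at some step $\mu^*$. With
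$\phi=D/D_d$ we get
\[
\Delta(e^{(d)};F)-c(d,\rho)\Delta(e^{(1)};F)
=\sum_{\mu\ge1}\widetilde m_\mu D_d(\mu)\bigl(\phi(\mu)-\phi(\mu^*)\bigr),
\]
which gives the next theorem.

\begin{thm}\label{thm_disc}
Let $0<d<1$ and $D/D_d$ be nonincreasing, or let $1<d<3/2$ and $D/D_d$ be
nondecreasing. Then $\Delta(e^{(d)};F)\le c(d,\rho)\Delta(e^{(1)};F)$ for every
$\rho\in(0,1)$.
\end{thm}

\section{Forecasting with an arbitrary structural function}\label{sec_free}

\subsection{A monotonicity formula}

In continuous time the coefficients of \eqref{identity} for different horizons
are dilations of each other. This allows us to integrate the identity over the
horizons. Fix $H\in(0,1)\setminus\{1/2\}$ and put $d=H+1/2$. In this subsection
and the next, $C$ denotes constants which depend only on $H$.

Let $Y(t)$, $t\in\mathbb R$, be a process with stationary increments whose
structural function is $D(\mu)=\int_{\mathbb R}q(\mu\lambda)\,dF$, where
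$\int\min(1,\lambda^2)\,dF<\infty$. Then $D(\mu)=O(1+\mu^2)$. Assume in addition
that
\begin{equation}\label{reg}
D(\mu)=O(\mu^{2H})\quad\text{as }\mu\to0\text{ if }H>\tfrac12,
\quad\text{and as }\mu\to\infty\text{ if }H<\tfrac12 .
\end{equation}
Apply to $Y$ the forecast of the fractional Brownian motion \cite{Yaglom,GN,NP},
written in the form
\begin{equation}\label{rule}
\widehat Y(h)=Y(0)+\int_0^\infty\bigl(Y(-ht)-Y(0)\bigr)w(t)\,dt,\qquad
w(t)=\frac{\sin\pi d}{\pi\,t^{d}(1+t)} .
\end{equation}
By \eqref{reg} the integral converges absolutely in mean square. The error is
$R(h)=\int|e(h\lambda)|^2dF$, where
\begin{equation}\label{ecast}
e(\lambda)=1-e^{-i\lambda}p(\lambda),\qquad
p(\lambda)=1+\int_0^\infty(e^{-i\lambda t}-1)w(t)\,dt .
\end{equation}

\begin{lema}\label{lem_cont}
The function \eqref{ecast} satisfies
\begin{gather}
e(\lambda)=\frac{(i\lambda)^d}{\Gamma(d)}\int_0^1t^{d-1}e^{-i\lambda t}dt,
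\label{egamma}\\
|e(\lambda)|^2-c_Hq(\lambda)
=\int_0^\infty\bigl(q(\mu\lambda)-\mu^{2H}q(\lambda)\bigr)m(\mu)\,d\mu .
\label{cexp}
\end{gather}
Here $m$ is continuous and nonzero for $\mu\ne1$ and has the sign of
$(H-1/2)(1-\mu)$. Moreover, $m(\mu)=O(\mu^{-2H})$ on $(0,1)$,
$m(\mu)=O((\mu-1)^{-d})$ on $(1,2)$, and $m(\mu)=O(\mu^{-2H-2})$ on $(2,\infty)$.
\end{lema}
\begin{proof}
See Appendix.
\end{proof}

Replace $\lambda$ by $h\lambda$ in \eqref{cexp} and integrate with respect to
$F$. With $\phi(\mu)=\mu^{-2H}D(\mu)$ we obtain
\begin{equation}\label{cident}
R(h)-c_HD(h)
=h^{2H}\int_0^\infty\bigl(\phi(h\mu)-\phi(h)\bigr)\mu^{2H}m(\mu)\,d\mu .
\end{equation}
The double integral converges absolutely, locally uniformly in $h$. Near $\mu=0$
and $\mu=\infty$ this follows from \eqref{reg} and the bounds on $m$. Near
$\mu=1$ the function $m$ is integrable if $H<1/2$. If $H>1/2$, we use the
identity $|q(x)-q(x')|=\sqrt{q(x+x')q(x-x')}$ and the Cauchy inequality:
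\begin{equation}\label{fubini}
\int|q(h\mu\lambda)-q(h\lambda)|\,dF\le\sqrt{D(h(\mu+1))D(h|\mu-1|)}
=O(|\mu-1|^H).
\end{equation}

Define
\[
W(t)=\int_0^t\mu^{2H}|m(\mu)|\,d\mu\quad(t<1),\qquad
W(t)=\int_t^\infty\mu^{2H}|m(\mu)|\,d\mu\quad(t>1).
\]
This function is positive and locally integrable. It is $O(t)$ at zero and
$O(1/t)$ at infinity. Hence the average
\[
M(h)=\int_0^\infty\phi(ht)\,W(t)\,\frac{dt}{t}
\]
is finite. Integrate \eqref{cident} against $h^{-2H-1}dh$, use the equality
\[
\int_a^b\bigl(\phi(h\mu)-\phi(h)\bigr)\frac{dh}h
=\int_1^\mu\bigl(\phi(bt)-\phi(at)\bigr)\frac{dt}t,
\]
and change the order of integration in $t$ and $\mu$. The result is the following
theorem.

\begin{thm}\label{thm_mono}
Under condition \eqref{reg}, for all $0<a<b$,
\begin{equation}\label{mono}
M(b)-M(a)=\sgn\Bigl(H-\frac12\Bigr)
\int_a^b\frac{c_HD(h)-R(h)}{h^{2H+1}}\,dh .
\end{equation}
\end{thm}

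\begin{zau}
Suppose that $\mu^{-2H}D(\mu)$ is nondecreasing and $H>1/2$, or that it is
nonincreasing and $H<1/2$. Then \eqref{reg} holds, and \eqref{cident} gives
$R(h)\le c_HD(h)$ for every $h$, with equality only if $D$ is a multiple of
$\mu^{2H}$. This is the continuous time form of Theorem \ref{thm_comp}.
\end{zau}

\subsection{Growth of the structural function and the forecast error}

Let $\zeta$ be a sequence with first-order increments, and let $1\le a<b$ be
integers. Put $\delta_k=(c_H-\sigma^2(k)/D(k))_+$, with $\delta_k=0$ if $D(k)=0$,
and $\ell=\sum_{k=a}^b\delta_k/k$. We derive \eqref{law} in three stages.

\textbf{Stage i.} We pass to continuous time. The functions $D$ and $\sigma^2$
depend only on $F$, so we may take $\zeta$ to have stationary increments. Let
$X(t)=\zeta([t+U])$, where $U$ is uniform on $(0,1)$ and independent of $\zeta$.
The process $X$ has stationary increments. Its structural function $D_X$ is the
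linear interpolation of $D$, and $D_X(\mu)=o(\mu^2)$ at infinity because there is
no drift. So $D_X(\mu)=\int q(\mu\lambda)\,dF_X$ for a measure $F_X$ on
$\mathbb R$.

Let $\sigma_X(h)$ be the distance from $X(h)-X(0)$ to the span of the increments
of $X$ on $(-\infty,0]$. Let $h=k+\theta$, $0\le\theta<1$. Given $U$, a forecast
of $X(h)$ is a forecast of $\zeta$ at horizon $k$ or $k+1$, and these cases have
the probabilities $1-\theta$ and $\theta$. Thus
$\sigma_X^2(h)\ge(1-\theta)\sigma^2(k)+\theta\sigma^2(k+1)$. With
$\delta(h)=\max(\delta_k,\delta_{k+1})$ we get
\begin{equation}\label{hyp}
\sigma_X^2(h)\ge(c_H-\delta(h))D_X(h),\qquad
\int_a^b\delta(h)\frac{dh}h\le3\ell .
\end{equation}

We also need two elementary estimates. We have $q(tx)\le8x^2/(1+x^2)$ for
$0\le t\le1$, and $x^2/(1+x^2)\le C\int_{1/2}^1q(tx)\,dt$. Therefore
\[
N(h):=\int\frac{h^2\lambda^2}{1+h^2\lambda^2}\,dF_X\le C\sup_{\mu\le h}D_X(\mu).
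\]
Since $W\ge W(1/2)>0$ on $[1/2,1)$, the same two bounds show that every process
$Y$ satisfying \eqref{reg} has
\begin{equation}\label{DM}
\sup_{\mu\le h}D_Y(\mu)\le Ch^{2H}M_Y(h).
\end{equation}

\textbf{Stage ii.} We split off a part of $X$ which satisfies \eqref{reg}. Put
$X_s(t)=\int_0^\infty e^{-v}X(t-sv)\,dv$. Let $Y=X_a$ if $H>1/2$, let $Y=X-X_b$
if $H<1/2$, and let $Z=X-Y$. The transfer functions $1/(1+is\lambda)$ and
$is\lambda/(1+is\lambda)$ have squared moduli which add up to one. Hence
$D_X=D_Y+D_Z$, and
\begin{align}
D_Y(\mu)&\le(\mu/a)^2N(a),& D_Z(\mu)&\le4N(a)&&\text{if }H>1/2,\label{split1}\\
D_Y(\mu)&\le4N(b),& D_Z(\mu)&\le(\mu/b)^2N(b)&&\text{if }H<1/2.\label{split2}
\end{align}
In particular, $Y$ satisfies \eqref{reg}.

Forecast $Y$ by the rule \eqref{rule} and $Z$ by its last value. The sum differs
from $X(0)$ by an element of the span of the past increments of $X$. So
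\eqref{hyp} gives
\[
\sqrt{(c_H-\delta)D_Y}\le\sigma_X\le\sqrt{R_Y}+\sqrt{D_Z},
\]
and consequently $c_HD_Y-R_Y\le\delta D_Y+C\sqrt{D_YD_Z}$.

\textbf{Stage iii.} The function $M=M_Y$ is positive, and it is locally
absolutely continuous by \eqref{mono}. The last inequality, together with
\eqref{mono} and \eqref{DM}, shows that for almost all $h\in[a,b]$
\[
\sgn\Bigl(H-\frac12\Bigr)\frac{d}{dh}\sqrt{M(h)}
\le\frac{C\delta(h)}h\sqrt{M(h)}+\frac{C\sqrt{D_Z(h)}}{h^{H+1}} .
\]
Let $H>1/2$. Then $\int_0^\infty t^{1-2H}W(t)\,dt<\infty$, and \eqref{split1}
gives $M(a)\le Ca^{-2H}N(a)$. By the Gronwall inequality,
$M(b)\le Ce^{C\ell}a^{-2H}N(a)$. Hence
\[
D^*(b)\le Cb^{2H}M(b)+4N(a)\le Ce^{C\ell}(b/a)^{2H}D^*(a).
\]
Let $H<1/2$. Then $\int_0^\infty t^{-1-2H}W(t)\,dt<\infty$, and \eqref{split2}
gives $M(b)\le Cb^{-2H}N(b)$. The Gronwall inequality, applied from $b$ down to
$a$, gives $M(a)\le Ce^{C\ell}b^{-2H}N(b)$. Hence
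\[
D^*(a)\le Ca^{2H}M(a)+(a/b)^2N(b)\le Ce^{C\ell}(a/b)^{2H}D^*(b).
\]
Taking logarithms, we obtain \eqref{law} in both cases.

To see that the result is sharp, observe a fractional Brownian motion of index
$H'$ at the integers. Then $D(\mu)=\mu^{2H'}$. Also $\sigma^2(h)\ge c_{H'}D(h)$,
since $c_{H'}D(h)$ is the least error given the continuous past. For $H'=H$ the
sum in \eqref{law} vanishes, so the exponent $2H$ cannot be moved towards $1$.
If $c_H$ were replaced by a smaller number, the sum would still vanish for $H'$
slightly farther from $1/2$ than $H$, while the left-hand side would be
unbounded.

We summarize these results as follows.

\begin{thm}\label{thm_law}
For every $H\in(0,1)\setminus\{1/2\}$ there is a constant $C_H$ such that
inequality \eqref{law} holds for every sequence with periodically stationary
first-order increments without drift and for all integers $1\le a<b$. The
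statement becomes false if $c_H$ is replaced by a smaller number, or if the
exponent $2H$ is moved towards $1$.
\end{thm}

In particular, suppose that the left-hand side of \eqref{law} is at least
$\epsilon\ln(b/a)$. Then the horizons $h\in[a,b]$ with $\sigma^2(h)<c_HD(h)$
satisfy $\sum1/h\ge\epsilon C_H^{-1}\ln(b/a)-1$.

\subsection{Forecasting of GM increments of any order}

Now let $\chi$ be arbitrary. Put $n=n_0+\dots+n_r$ and
$Q(x)=\prod_jq(s_jx)^{n_j}$, and let $S$ be the least common multiple of
$s_0,\dots,s_r$. We take all steps equal to $Sk$ and define the Hurst exponent
of $\zeta$ by
\[
D_S(k)=D(Sk,\dots,Sk),\qquad H=\limsup_{k\to\infty}\frac{\ln D_S(k)}{2\ln k}.
\]
For $0<H<n$ put
\[
c_H(\chi)=\frac{\pi}{H\,\Gamma(H+1/2)^2}
\Bigl(\int_{\mathbb R}Q(x)|x|^{-2H-1}dx\Bigr)^{-1}.
\]
For $\chi=1-z$ this is the number \eqref{cH}.

\begin{thm}\label{thm_gm}
Let $\zeta$ have periodically stationary GM increments without drift, and let
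$0<H<n$. Let $e_k$ be the filter \eqref{eh} of the fractional model of order
$d=H+1/2$. Then for every $c>c_H(\chi)$
\[
\sigma^2(Sk)\le\Delta(e_k(z^S);F)<c\,D_S(k)\quad\text{for infinitely many }k .
\]
The constant is sharp: for model \eqref{arfima},
$\sigma^2(Sk)/D_S(k)\to c_H(\chi)$.
\end{thm}

\begin{proof}
Let $F_S$ be the image of $F$ under the map
$\lambda\mapsto\theta=S\lambda$ modulo $2\pi$, $|\theta|\le\pi$. All integrands
below vanish at $\theta=0$. The polynomial $\chi$ divides $(1-z^S)^n$, so
$I(s):=\int|\theta|^{2s}dF_S$ is finite for $s=n$. Further,
$D_S(k)=\int Q(k\theta)\,dF_S$. For $0<s<n$ we have $Q(x)=O(|x|^{2s})$, and
$\sum_kk^{-2s-1}Q(k\theta)$ has the exact order $|\theta|^{2s}$ as $\theta\to0$.
Therefore $I(s)<\infty$ for $s>H$, and $I(s)=\infty$ for $0<s<H$. In particular,
the error $R(k)=\Delta(e_k(z^S);F)$ is finite.

Put $x=k|\theta|$. Since $u_j\sim j^{d-1}/\Gamma(d)$, we have
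$|e_k(e^{-i\theta})|=O(x^d)$. For $d\ge1$ the coefficients $u_j$ are
nondecreasing, and summation by parts gives the bound $O(x^{d-1})$ as well. For
$d<1$ we have $|e_k|\le2$, because the weights in \eqref{forecast} are positive
and add up to one. So the function
$\Psi_k(\theta)=cQ(k\theta)-|e_k(e^{-i\theta})|^2$ satisfies
\begin{equation}\label{dom}
|\Psi_k(\theta)|=O\bigl(x^{2H}\min(x,1/x)^{\nu}\bigr),\qquad
\nu=\min(1,2H,2n-2H).
\end{equation}
As $\theta\to0$, the difference $|e_k(e^{-i\theta})|-|e(x)|$ tends to zero
uniformly for $x$ in compact subsets of $(0,\infty)$, where $e$ is defined by
\eqref{egamma}. By the Plancherel theorem and the choice of $c$,
\[
2\gamma:=\int_0^\infty\bigl(cQ(x)-|e(x)|^2\bigr)x^{-2H-1}dx>0 .
\]

For $L\ge1$ and $0<\epsilon<\nu/2$ put $\omega_L(t)=\min(t,L^2/t)^\epsilon$. The
ratio $\omega_L(k)/\omega_L(1/|\theta|)$ lies between $x^{\epsilon}$ and
$x^{-\epsilon}$. By \eqref{dom} and the convergence of Riemann sums,
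\[
\frac{1}{|\theta|^{2H}\omega_L(1/|\theta|)}
\sum_{k\ge1}k^{-2H-1}\omega_L(k)\Psi_k(\theta)\longrightarrow2\gamma
\quad\text{as }(\theta,\epsilon)\to(0,0),
\]
uniformly in $L$. The same expression with $|\Psi_k|$ in place of $\Psi_k$ is
bounded. Fix $\epsilon$ and $\theta_0$ such that the left-hand side is at least
$\gamma$ for $0<|\theta|\le\theta_0$. Since $I(H+\epsilon/2)<\infty$, we may
integrate the series with respect to $F_S$:
\[
\sum_{k\ge1}k^{-2H-1}\omega_L(k)\bigl(cD_S(k)-R(k)\bigr)
\ge\gamma\int_{|\theta|\le\theta_0}|\theta|^{2H}\omega_L(1/|\theta|)\,dF_S-O(1),
\]
where $O(1)$ is uniform in $L$. As $L\to\infty$, the right-hand side tends to
infinity, because $I(H-\epsilon/2)=\infty$. Each term on the left stays bounded.
Hence infinitely many terms are positive.

For model \eqref{arfima} we have
$\sigma^2(Sk)=\sum_{j<Sk}u_j^2\sim(Sk)^{2H}/(2H\Gamma(d)^2)$ and
$D_S(k)\sim(2\pi)^{-1}(Sk)^{2H}\int_{\mathbb R}Q(x)|x|^{-2H-1}dx$. This proves
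the last statement.
\end{proof}

\section{Examples of forecasting under misspecified models}\label{sec_ex}

\begin{pry}
Let $\zeta$ be a sum of uncorrelated fractional sequences of unknown orders not
exceeding $d<1$, with periodically varying innovation variances, and of an
uncorrelated white measurement noise. The structural functions add up, so
$D/D_d$ is nonincreasing by \eqref{mlr}. By Theorem \ref{thm_comp}, none of these
departures from model \eqref{arfima} reduces the relative gain of the forecast
\eqref{forecast}. For $d=0.6$ the guaranteed relative error is $0.845$ at $h=1$
and tends to $c_{0.1}\approx0.640$ as $h\to\infty$. The constant given by doubling
of the step is $0.819$.
\end{pry}

\begin{pry}
Exponential smoothing corresponds to $\kappa=(1-z)/(1-\theta z)$, $0\le\theta<1$.
The coefficients $g_j=(1-\theta)\theta^{j-1}$ are nonincreasing, so
$\psi_k=-g_k+\sum_jg_jg_{j+k}\le0$ and the model is averaging. Here
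$D_0(\mu)=(1-\theta)^2\mu+2\theta$. Thus, whenever $D/D_0$ is nonincreasing, the
error of exponential smoothing at horizon $h$ is at most
\[
\frac{1+(1-\theta)^2(h-1)}{(1-\theta)^2h+2\theta}\,D(h).
\]
The damped trend model $\kappa=(1-z)(1-\theta z)$ is trending, since
$\kappa_2=\psi_2=\theta$ and all later coefficients vanish.
\end{pry}

\begin{pry}
Consider a model with several seasonal lags, in which $\psi$ is proportional to
$\sum_j\pi_j|1-z^{s_j}|^2$, where $\pi_j>0$ and the lags $s_j$ have the greatest
common divisor $1$. In the Gaussian case this is the free field of a symmetric
random walk with jumps $\pm s_j$. By the Wiener--Hopf factorization
\cite[Ch.~XVIII]{Feller}, $\psi$ is proportional to $|1-g|^2$, where $g$ is the
generating function of the strict ladder height of the walk, and $g(1)=1$. So
the model is averaging, and Theorem \ref{thm_comp} applies to it at all horizons.
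\end{pry}

\section{Minimax forecasting from the structural function}\label{sec_minimax}

\begin{ozn}
A measure $F^0$ in a class $\md D$ is least favourable, and a filter $e^0$ is
minimax, if
\begin{equation}\label{saddle}
\Delta(e^0;F)\le\Delta(e^0;F^0)\le\Delta(e;F^0)
\end{equation}
for all $F\in\md D$ and all error filters $e$ of the given forecasting problem.
\end{ozn}

In the problems below $F^0$ is the spectral measure of a Gaussian sequence with
stationary increments, for which $e^0$ gives the conditional expectation.
Therefore the minimax error cannot be reduced by season-dependent or nonlinear
forecasts whose errors are functions of the increments.

\subsection{Least favourable spectral measure in classes
$\md D_\alpha^\beta$}

Let the increments be of first order, and let $0<\alpha\le\beta<3/2$. Denote by
$\md D_\alpha^\beta$ the set of spectral measures for which
\[
\frac{D_\alpha(\mu+1)}{D_\alpha(\mu)}\le\frac{D(\mu+1)}{D(\mu)}
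\le\frac{D_\beta(\mu+1)}{D_\beta(\mu)},\qquad\mu=1,2,\dots
\]
In other words, the order of memory read from two consecutive steps lies in
$[\alpha,\beta]$, and it may vary with the step. The scale is fixed by an upper
bound $P$ on the error of the naive forecast.

Let $d$ be the point of $[\alpha,\beta]$ nearest to $1$. By \eqref{mlr}, all
positive multiples of $F_d$ belong to $\md D_\alpha^\beta$. Take for $F^0$ the
multiple whose naive error equals $P$. The right inequality in \eqref{saddle}
holds for the filters \eqref{eh} and \eqref{ed}, and it is strict unless $e=e^0$.

For the left inequality there are three cases. If $d=1$, the forecast is the
naive one and there is nothing to prove. If $d<1$, then $d=\beta$ and $D/D_d$ is
nonincreasing. If $d>1$, then $d=\alpha$ and $D/D_d$ is nondecreasing. In the last
two cases we apply Theorems \ref{thm_comp} and \ref{thm_disc}.

Finally, let $d\ne1$, and suppose that the minimax error at horizon $h$ is
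attained on $F$. By \eqref{comp} and Lemma \ref{lem_sign}, the ratio $D/D_d$ is
constant and $D(h)=P$. Since $D$ determines $F$, we get $F=F^0$. We arrive at the
following theorem.

\begin{thm}\label{thm_minimax}
Let $0<\alpha\le\beta<3/2$, and let $d$ be the point of $[\alpha,\beta]$ nearest
to $1$.
\begin{enumerate}
\item For every horizon $h$, the fractional forecast \eqref{forecast} is the only
minimax linear forecast in the class $\{F\in\md D_\alpha^\beta:D(h)\le P\}$. The
minimax error equals
\[
\frac{P}{D_d(h)}\sum_{k=0}^{h-1}\Bigl(\frac{(d)_k}{k!}\Bigr)^2,
\]
where $D_d$ is given by \eqref{Dd}. The measure $PF_d/D_d(h)$ is least
favourable, and for $d\ne1$ it is the only least favourable measure.
\item For every $\rho\in(0,1)$, the filter \eqref{ed} gives the only minimax
linear estimate of the discounted functional $A\zeta$ in the class
$\{F\in\md D_\alpha^\beta:\Delta(e^{(1)};F)\le P\}$. A multiple of $F_d$ is least
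favourable, and the minimax error equals $c(d,\rho)P$.
\end{enumerate}
\end{thm}

\begin{zau}
Only the bound nearest to $1$ was used, so the other bound may be dropped. In the
same way, Theorem \ref{thm_comp} shows that every averaging or trending model is
least favourable at horizon $h$ among the sequences with $D(h)\le D_0(h)$ for
which $D/D_0$ is monotone in the corresponding direction.
\end{zau}

\begin{zau}
For one seasonal factor, $\chi=1-z^s$, pass to the image of $F$ under
$z\mapsto z^s$. Part 1 of the theorem then holds at the horizon $hs$, with the
filter $e_h(z^s)$ and the least favourable model $(1-B^s)^d\zeta=\eps$. In this
case the uniqueness for $d\neq1$ applies to the least favourable structural
function rather than to the measure.
\end{zau}

\subsection{Least favourable spectral measure in multiple seasonal classes}

Let $\chi_{\om}=(1-z^{\mu_0})\prod_{j=1}^r(1-z^{\mu_js_j})$, where
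$s_1\le\dots\le s_r$. Let $F^0$ and $D^0$ be the spectral measure and the
structural function of model \eqref{sarfima} with $\E\eps^2(t)=1$,
$0<d_0<3/2$ and $0<d_j\le1$ for $j\ge1$. Consider the class of measures for which
the ratio $\phi=D/D^0$ has two properties:
\begin{itemize}
\item $\phi$ is nonincreasing in $\mu_0$ if $d_0<1$, and nondecreasing in $\mu_0$
if $d_0>1$;
\item $\phi(h,\mu_1,\dots,\mu_r)\le1$ for all $\mu_1,\dots,\mu_r$.
\end{itemize}

Let $h\le s_1$, and let $e_h$, $u_k$, $m_\mu$ refer to the fractional model of
order $d_0$. The filter
\begin{equation}\label{eseason}
e^0(z)=e_h(z)\prod_{j=1}^r(1-z^{s_j})^{d_j}
\end{equation}
belongs to $\md E_h$. Its quotient by the operator in \eqref{sarfima} is a
polynomial of degree less than $h$. As in Subsection \ref{sec_models}, it is
therefore the unique optimal filter for $F^0$.

Since $d_j\le1$, we have $|1-z|^{2d_j}=\sum_\mu m^{(j)}_\mu q(\mu\lambda)$ with
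$m^{(j)}_\mu\ge0$. Hence
\[
\Delta(e^0;F)=\sum_{\mu_1,\dots,\mu_r}m^{(1)}_{\mu_1}\cdots m^{(r)}_{\mu_r}
\sum_{\mu_0}m_{\mu_0}D(\mu_0,\mu_1,\dots,\mu_r).
\]
The inner sum equals $\int|e_h|^2\prod_{j\ge1}q(\mu_js_j\lambda)\,dF$, so for
$F=F^0$ it is finite and nonnegative. By Lemma \ref{lem_sign}, its value for $F$
is at most $\phi(h,\mu_1,\dots,\mu_r)$ times its value for $F^0$. This proves
\eqref{saddle} and the following theorem.

\begin{thm}
Let $h\le s_1$, $0<d_0<3/2$ and $0<d_j\le1$ for $j\ge1$. In the class defined
above, model \eqref{sarfima} is least favourable, \eqref{eseason} is the only
minimax filter, and the minimax error equals $\sum_{k<h}u_k^2$.
\end{thm}

\subsection{Least favourable model for a finite record}

For an averaging model neither the whole past nor stationarity is needed. Suppose
that $D_0$ is nondecreasing, as it is for the fractional model with $d\le1$. Let
$t_0>t_1>\dots>t_N$ be arbitrary integers. We estimate $\zeta(t_0)$ by
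$\sum_{j=1}^Nw_j\zeta(t_j)$, where $\sum_jw_j=1$.

\begin{lema}\label{lem_pos}
The weights which are optimal for an averaging model are nonnegative.
\end{lema}
\begin{proof}
See Appendix.
\end{proof}

For $i<j$ put $V_{ij}=\E(\zeta(t_i)-\zeta(t_j))^2$ and
$\phi_{ij}=V_{ij}/D_0(t_i-t_j)$. Consider the class of all random vectors for
which $\phi_{01}\le1$ and $\phi_{ij}$ does not increase when the interval
$[t_j,t_i]$ is enlarged. For the weights of Lemma \ref{lem_pos} the mean square
error is
\[
\sum_jw_j\Bigl[V_{0j}-\sum_{1\le i<j}w_iV_{ij}\Bigr]
\le\sum_jw_j\phi_{0j}\Bigl[D_0(t_0-t_j)-\sum_{1\le i<j}w_iD_0(t_i-t_j)\Bigr].
\]
The brackets on the right are nonnegative, and $\phi_{0j}\le1$. So the error does
not exceed its nominal value, and the nominal model belongs to the class.

\begin{thm}
For an averaging model with nondecreasing $D_0$ and any observation times
$t_N<\dots<t_1<t_0$, the model is least favourable in this class, and its optimal
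weights are minimax among all weights with sum one.
\end{thm}

\section{Conclusions}

We have determined how much predictability follows from the growth of the
structural function of a sequence with periodically stationary first-order
increments without drift. If the growth is controlled at every step by two
fractional models of orders in $(0,3/2)$, then one fractional model is least
favourable for all horizons and all discount factors, and its forecast is exactly
minimax. If the growth is known only between two steps, the constant of the
fractional Brownian motion is still the sharp threshold for the relative error.
For GM increments of any order, the analogous sharp constant bounds the relative
error along a subsequence of horizons.

The exact solution for the multiplicative seasonal model is limited to seasonal
orders at most $1$ and to horizons up to the shortest seasonal lag. The solution
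for a finite record is limited to averaging models. The remaining cases are not
settled here.

\appendix
\section{Proofs}

\emph{Proof of Lemma \ref{lem_approx}}

For $0<\rho<1$ the function $b_\rho(z)=e(z)/\chi(\rho z)$ has an absolutely
convergent Taylor series. On the circle $|1-z^s|\le2|1-\rho^sz^s|$, and $F$ has no
mass at the zeros of $\chi$. So $\chi b_\rho\to e$ in $L_2(F)$ as $\rho\to1$, by
dominated convergence.

The first $h$ Taylor coefficients of $b_\rho$ tend to those of $1/\chi$. Replace
them by their limits, and truncate the series far enough. We obtain polynomials
$\widetilde b_\rho$ with $\chi\widetilde b_\rho\in\md E_h$ and
$\sup|\widetilde b_\rho-b_\rho|\to0$. Since $G$ is finite,
$\chi\widetilde b_\rho\to e$ in $L_2(F)$. $\square$

\medskip
\emph{Proof of Lemma \ref{lem_sign}}

We use two expressions for $|e_h|^2$, one for long steps and one for short steps.
The first is $|e_h|^2=\psi\,|\sum_{k<h}u_kz^k|^2$, which gives
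\[
m_\mu=-\sum_{j,k<h}u_ju_k\psi_{\mu+j-k}.
\]
All indices of $\psi$ here are at least $\mu-h+1$. This proves the statements for
$\mu\ge h$ in the averaging case and for $\mu>h$ in the trending case.

The second is $|e_h|^2=1-2\operatorname{Re}(z^hp)+|p|^2$, where
\[
p_j=-\sum_{k<h}u_k\kappa_{h+j-k},\qquad \sum_jp_j=1 .
\]
For $1\le\mu<h$ only $|p|^2$ contributes, so $m_\mu=-\sum_jp_jp_{j+\mu}$. In the
averaging case $p_j\ge0$, and $m_\mu\le0$. In the trending case the numbers
$v_j=-p_j$, $j\ge1$, are nonnegative and nonincreasing, and
$p_0=1+\sum_{j\ge1}v_j$. Hence
\[
m_\mu=v_\mu+\sum_{j\ge1}v_j(v_\mu-v_{\mu+j})\ge0 .
\]
For the fractional model with $d\ne1$, none of $u_k$, $\kappa_k$, $\psi_k$
vanishes, and all these inequalities are strict. $\square$

\medskip
\emph{Proof of Lemma \ref{lem_disc}}

Put $y=q(\lambda)$. For $t>0$ let $x_t\in(0,1)$ solve $(1-x)^2/x=t$; it decreases
with $t$. The $\mu$th Fourier coefficient of $1/(y+t)$ is
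$\gamma_t(\mu)=x_t^{\mu+1}/(1-x_t^2)$. Let $\tau=(1-\rho)^2/\rho$, so that
$x_\tau=\rho$.

The function $|e^{(d)}|^2-c(d,\rho)|e^{(1)}|^2$ is a positive multiple of
$(y^d-c'y)/(y+\tau)$ for some constant $c'$. The term with $c'y$ adds a constant
to $\rho^{-\mu}\widetilde m_\mu$. For the other term, take $k=1$ if $d<1$ and
$k=2$ if $d>1$. Then
\[
y^d=\frac{|\sin\pi d|}\pi\int_0^\infty\frac{y^k}{y+t}\,t^{d-k}dt .
\]
By partial fractions, the $\mu$th Fourier coefficient of $y^k/((y+t)(y+\tau))$
for $\mu\ge1$ is
\[
(-1)^{k-1}\,\frac{t^k\gamma_t(\mu)-\tau^k\gamma_\tau(\mu)}{t-\tau}.
\]
The number $\rho^{-\mu}\gamma_\tau(\mu)$ does not depend on $\mu$. The number
$\rho^{-\mu}\gamma_t(\mu)/(t-\tau)$ strictly decreases with $\mu$, both for
$t>\tau$ and for $t<\tau$. It remains to integrate in $t$ and to recall that
$\widetilde m_\mu$ is the Fourier coefficient with the opposite sign. $\square$

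\medskip
\emph{Proof of Lemma \ref{lem_cont}}

For $0<d<1$ we have $\int_0^\infty w\,dt=1$, and the incomplete gamma function
satisfies
\[
\frac{\Gamma(d,x)}{\Gamma(d)}=e^{-x}\int_0^\infty e^{-xt}w(t)\,dt
\]
(see \cite[\S8.6]{NIST}). With $x=i\lambda$ this is \eqref{egamma}. Both
\eqref{ecast} and \eqref{egamma} are analytic in $d$ for
$0<\operatorname{Re}d<2$, so they coincide in the whole range.

Let $K$ be the even tempered distribution with Fourier transform $|e|^2$. We show
that $K=-m$ on $(0,\infty)\setminus\{1\}$, where $m$ has the stated properties.

By \eqref{egamma}, $|e|^2$ is the product of $|\lambda|^{2d}$ and the Fourier
transform of the autocorrelation $\Lambda$ of the function
$t^{d-1}\mathbf 1_{(0,1)}(t)/\Gamma(d)$. The function $\Lambda$ is bounded,
nonnegative and supported in $[-1,1]$, and $\Lambda(t)=O((1-t)^d)$ as $t\to1$.
The Fourier transform of $|\lambda|^{2d}$ gives
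\[
m(\mu)=\frac{\Gamma(2d+1)\sin\pi d}{\pi}
\int_{-1}^1\frac{\Lambda(t)\,dt}{(\mu-t)^{2d+1}},\qquad\mu>1 .
\]
The sign and the bounds on $(1,\infty)$ follow.

Next, $|e|^2=1-2\operatorname{Re}(e^{-i\lambda}p)+|p|^2$ by \eqref{ecast}, and
only $|p|^2$ contributes to $K$ on $(0,1)$. Replace $w$ by
$w\mathbf 1_{(\epsilon,\infty)}$ in the definition of $p$, compute the
convolution, and let $\epsilon\to0$. We find
\[
m(\mu)=-w(\mu)+\int_0^\infty w(t)\bigl(w(\mu)-w(\mu+t)\bigr)dt,\qquad0<\mu<1
\]
(compare Vigon's equation for L\'evy measures \cite{Vigon}). For $d<1$ this
equals $-\int_0^\infty w(t)w(\mu+t)\,dt<0$. For $d>1$ the function $-w$ is
positive and decreasing, so $m(\mu)>0$. In both cases, splitting the integral at
$t=\mu$ gives $m(\mu)=O(\mu^{1-2d})=O(\mu^{-2H})$.

Denote the right-hand side of \eqref{cexp} by $J(\lambda)$. By the bounds on $m$
the integral converges, and $J(\lambda)=O(1+|\lambda|^{2H-1})$ as
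$|\lambda|\to\infty$. By \eqref{ecast}, $|e|^2$ obeys the same bound. Outside the
points $0,\pm1$, the inverse Fourier transforms of $|e|^2$ and $J$ are both equal
to $-m(|\mu|)$. So $|e|^2-J$ is a combination of $1$, $e^{i\lambda}$ and
$e^{-i\lambda}$ with polynomial coefficients. It is $o(|\lambda|)$, it is even,
and it vanishes at zero. Hence $|e|^2-J=cq$ for a constant $c$.

To find $c$, integrate against $|\lambda|^{-2H-1}d\lambda/(2\pi)$. The integral
of $J$ vanishes by scaling; the change of order is justified by \eqref{fubini}
and the bounds on $m$. The integral of $|e|^2$ equals $1/(2H\Gamma(d)^2)$ by the
Plancherel theorem. The integral of $q$ equals $1/(\Gamma(2H+1)\sin\pi H)$. Thus
$c=c_H$. $\square$

\medskip
\emph{Proof of Lemma \ref{lem_pos}}

We use a standard argument for inverse $M$-matrices \cite{DMS}. Replace $\psi$ by
$\psi+\epsilon$. The infinite Toeplitz matrix of $\psi+\epsilon$ has nonpositive
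off-diagonal entries and row sums $\epsilon>0$. By the Neumann series, its
principal submatrices have nonnegative inverses.

Let $\Pi$ be the inverse of the covariance matrix of
$\zeta(t_0),\dots,\zeta(t_N)$ for the spectral density
$1/(2\pi(\psi+\epsilon))$. It is a Schur complement of the Toeplitz matrix.
Therefore it also has nonpositive off-diagonal entries and positive row sums. So
the matrix
\[
\Pi'=\Pi-\frac{\Pi\mathbf 1\mathbf 1^\top\Pi}{\mathbf 1^\top\Pi\mathbf 1}
\]
has nonpositive off-diagonal entries. By the Lagrange method, the optimal weights
with sum one are $w_j=-\Pi'_{0j}/\Pi'_{00}\ge0$.

As $\epsilon\to0$, the covariance form on vectors with zero sum converges to the
nominal one, which is positive definite. Hence the optimal weights converge, and
their limits are nonnegative. $\square$

\end{document}
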